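# MOMENTUM AS A RANDOM DELAY: A SHORT PROOF OF THE STRUCTMUON STATIONARITY BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

StructMuon compresses the input of Muon into a subspace core and a residual, with error feedback. Its nonconvex stationarity bound was obtained from five lemmas and a chain of weighted summations, including a recursion for the momentum tracking error. Is that recursion needed? We give a two-step proof without it. Muon's effective momentum is the expectation of one randomly delayed message. At an iteration drawn in proportion to the stepsizes, a delay cannot increase the expectation of a nonnegative quantity. These two facts reduce the theorem to one inequality for the memory and one comparison of directions. The proof keeps the original assumptions, stepsizes and explicit compression coefficient, and it removes the initial tracking error from the bound.

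## 1 INTRODUCTION

Muon (Jordan et al., 2024) moves each weight matrix along the polar factor of its momentum. StructMuon (Anonymous, 2026) is a distributed version. Each worker sends a projection of its input exactly, compresses the remainder, and stores what was not sent. The main theorem of that paper bounds the average nuclear norm of the gradient, with an explicit coefficient on the heterogeneity and on the gradient missed by the projection.

The original proof follows the memory, the aggregation error and the momentum tracking error through time. It proves a one-step estimate for each, sums each against the stepsizes, and substitutes the results into a descent inequality. Can the theorem be proved by looking at a single iteration?

It can, if that iteration is random. The weighted averages in the theorem then become expectations. Optimality of the polar factor is a linear condition on the momentum, so inside an expectation the momentum can be exchanged for one past message. The delay does not amplify the error in that message. Its only cost is the mean delay times the expected change of the gradient in one step.

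This note makes two contributions.

- **A short proof.** We prove Theorem 1 of Anonymous (2026) at full strength, directly from its assumptions. Appendices A.1 and A.2 contain the whole argument and use no lemma from that paper or any other.
- **The extensions from the same argument.** One summation by parts and a variance estimate give that paper's Theorem 2, originally proved separately, with smaller constants. Approximate orthogonalization and microsteps take a few lines each.

## 2 RELATED WORK

The usual analysis of normalized momentum pairs a descent inequality with a recursion for the tracking error (Cutkosky & Mehta, 2020). Kovalev (2025) and Pethick et al. (2025) treat general norms. For Muon with Nesterov momentum, Choudhury et al. (2026) and Peng et al. (2026) unroll this error into initialization, noise and drift. Peng et al. also bound the initial gradient through the objective gap, as we do. Chen et al. (2025) and Li & Tan (2026) use Lyapunov functions. These analyses do not include compression.

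Error feedback is due to Seide et al. (2014). Bounding its memory by contraction goes back to Stich et al. (2018) and Karimireddy et al. (2019). Gruntkowska et al. (2025) analyze Muon with the different EF21 mechanism. The closest work is Anonymous (2026), which contains the only earlier proof of the theorem that we know. The algorithm, the statement and the one-step memory estimate are theirs, as is the summation by parts in Appendix A.3.

The devices we use also have precedents. Ghadimi & Lan (2013) evaluate stochastic methods at a random iteration. Mitliagkas et al. (2016) show that geometric delays produce momentum in expectation, and we read this correspondence in reverse. Défossez et al. (2022) expand momentum and pay for the gradient change over each lag. Zhang & Cutkosky (2024) use geometrically sampled past iterates, and Jiang et al. (2026) view Muon as follow-the-leader. What we add is the joint use of the random iteration and the random delay to remove the tracking recursion and the separate summations.

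## 3 THE ALGORITHM

Let $f=N^{-1}\sum_{i=1}^N f_i$ be defined on tuples $\mathbf X=(\mathbf X^{(1)},\dots,\mathbf X^{(B)})$ with $\mathbf X^{(b)}\in\mathbb R^{m_b\times n_b}$. Suppose $f^\star:=\inf f>-\infty$. All maps below act block by block.

At iteration $t$, worker $i$ has a stochastic gradient $\mathbf G_i^t$ and a memory $\mathbf H_i^t$. The workers share an orthogonal projector $\Pi^t$ for the Frobenius inner product. StructMuon builds it from earlier optimizer states, but the construction plays no role in the theorem. With compressor $\mathcal C_t$ and decoder $\mathcal D_t$, the residual, message and next memory are

$$
\begin{aligned}
\mathbf Y_i^t&=(I-\Pi^t)(\mathbf G_i^t+\mathbf H_i^t),\\
\widehat{\boldsymbol\Delta}_i^t&=\Pi^t(\mathbf G_i^t+\mathbf H_i^t)+\mathcal D_t\mathcal C_t(\mathbf Y_i^t),\\
\mathbf H_i^{t+1}&=\mathbf G_i^t+\mathbf H_i^t-\widehat{\boldsymbol\Delta}_i^t=\mathbf Y_i^t-\mathcal D_t\mathcal C_t(\mathbf Y_i^t).
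\end{aligned}\tag{1}
$$

Let $\widehat{\boldsymbol\Delta}^t$ be the average of the messages over workers, and let $\beta\in[0,1)$. Starting from a deterministic $\mathbf X^0$ and $\mathbf M^0=0$, the update is

$$
\begin{aligned}
\mathbf M^{t+1}&=\beta\mathbf M^t+\widehat{\boldsymbol\Delta}^t,&
\widetilde{\mathbf M}^{t+1}&=\widehat{\boldsymbol\Delta}^t+\beta\mathbf M^{t+1},\\
\mathbf Q^{t+1}&=\operatorname{polar}(\widetilde{\mathbf M}^{t+1}),&
\mathbf X^{t+1}&=\mathbf X^t-\eta_t\mathbf Q^{t+1}.
\end{aligned}\tag{2}
$$

The polar map replaces every nonzero singular value by one. The initial memories may be arbitrary.

## 4 THEORY

### 4.1 SETUP AND ASSUMPTIONS

For a tuple $\mathbf Z$, set

$$
\|\mathbf Z\|_*=\sum_b\|\mathbf Z^{(b)}\|_*,\qquad
\|\mathbf Z\|_{\rm op}=\max_b\|\mathbf Z^{(b)}\|_{2\to2},\qquad
\|\mathbf Z\|_F^2=\sum_b\|\mathbf Z^{(b)}\|_F^2 .
$$

The first two norms are dual. The maximum of $\langle\mathbf Z,\mathbf U\rangle$ over $\|\mathbf U\|_{\rm op}\le1$ is $\|\mathbf Z\|_*$, and $\operatorname{polar}(\mathbf Z)$ attains it.

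For a family $\mathbf Z=(\mathbf Z_i)_{i=1}^N$ indexed by workers, write $\bar{\mathbf Z}$ for its average and $|\mathbf Z|=(N^{-1}\sum_i\|\mathbf Z_i\|_F^2)^{1/2}$. With $\kappa_{\max}=\max_b\sqrt{\min\{m_b,n_b\}}$, Cauchy–Schwarz gives

$$
\|\bar{\mathbf Z}\|_*\le K\|\bar{\mathbf Z}\|_F\le K|\mathbf Z|,\qquad K:=\sqrt B\,\kappa_{\max}.\tag{3}
$$

Let $\mathcal F_t$ be the information at the start of iteration $t$, which determines $\mathbf X^t$, $\mathbf H^t$ and $\Pi^t$. Let $\mathcal G_t$ also include that iteration's stochastic gradients. The four assumptions are those of Anonymous (2026), and they hold for all $i$, $b$ and $t$.

**Assumption 1 (Residual contraction).** There are $\alpha_b\in(0,1]$, with minimum $\alpha$, such that each $\mathcal G_t$-measurable residual $\mathbf Y$ in block $b$ satisfies
$$\mathbb E[\|\mathbf Y-\mathcal D_t\mathcal C_t(\mathbf Y)\|_F^2\mid\mathcal G_t]\le(1-\alpha_b)\|\mathbf Y\|_F^2.$$

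**Assumption 2 (Stochastic gradients).** The noise $\boldsymbol\xi_i^t=\mathbf G_i^t-\nabla f_i(\mathbf X^t)$ has $\mathbb E[\boldsymbol\xi_i^t\mid\mathcal F_t]=0$ and $\mathbb E[\|\boldsymbol\xi_i^{(b),t}\|_F^2\mid\mathcal F_t]\le\sigma_b^2$. We write $\sigma^2=\sum_b\sigma_b^2$.

**Assumption 3 (Bounded heterogeneity).** $N^{-1}\sum_i\|\nabla f_i(\mathbf X^t)-\nabla f(\mathbf X^t)\|_F^2\le\zeta^2$.

**Assumption 4 (Smoothness).** With $L_{\max}=\max_bL_b$, all tuples $\mathbf X,\mathbf U$ satisfy
$$f(\mathbf X+\mathbf U)\le f(\mathbf X)+\langle\nabla f(\mathbf X),\mathbf U\rangle+\tfrac12\sum_bL_b\|\mathbf U^{(b)}\|_{2\to2}^2,$$
$$\sum_b\|\nabla^{(b)}f(\mathbf X+\mathbf U)-\nabla^{(b)}f(\mathbf X)\|_*^2\le L_{\max}^2\sum_b\|\mathbf U^{(b)}\|_{2\to2}^2 .$$

### 4.2 NONCONVEX CONVERGENCE

Write $\mathbf g^t=\nabla f(\mathbf X^t)$. With sums over $0\le t<T$, define

$$
H_T=\sum_t\eta_t,\qquad Q_T=\frac1{H_T}\sum_t\eta_t^2,
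$$
$$
R_T=\frac1{H_T}\sum_t\eta_t\,\mathbb E\|(I-\Pi^t)\mathbf g^t\|_F,\qquad
\Gamma_T=\frac1{H_T}\sum_t\eta_t\,\mathbb E\|\mathbf g^t\|_* .
$$

The initial errors in the original statement are $\mathcal M_0=|\mathbf H^0|^2$ and $\Theta_1=\sum_b\|(1-\beta)\mathbf M^{(b),1}-\mathbf g^{(b),0}\|_*^2$.

**Theorem 1 (Nonconvex convergence; Anonymous, 2026).** *Under Assumptions 1–4, take any deterministic stepsizes $\eta_0\ge\eta_1\ge\dots>0$. There is a constant $C$, determined by $\alpha,\beta,\kappa_{\max},B$ and $\{L_b\}$, such that for all $T\ge1$,*

$$
\Gamma_T\le C\left[\frac{f(\mathbf X^0)-f^\star+\eta_0\mathbb E[\sqrt{\mathcal M_0}+\sqrt{\Theta_1}]}{H_T}+\sigma+Q_T\right]
+\frac{4\sqrt B\,\kappa_{\max}\sqrt{1-\alpha}}{1-\sqrt{1-\alpha}}(R_T+\zeta).\tag{4}
$$

We prove an explicit form that does not contain $\Theta_1$. Put

$$
c=\sqrt{1-\alpha},\quad a=\frac c{1-c},\quad \tau=\frac{\beta^2}{1-\beta},\quad \Lambda=\sum_bL_b,\quad L=BL_{\max},
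$$
$$
A=\frac{f(\mathbf X^0)-f^\star}{H_T}+\frac\Lambda2Q_T,\qquad \mu=\frac{\eta_0\,\mathbb E\sqrt{\mathcal M_0}}{H_T}.
$$

The explicit form is

$$
\Gamma_T\le(1+2\tau)A+2\tau LQ_T+2K(1+2a)(\sigma+\mu)+4Ka(R_T+\zeta).\tag{5}
$$

It gives (4) with $C=\max\{1+2\tau,\ (\tfrac12+\tau)\Lambda+2\tau L,\ 2K(1+2a)\}$.

**Remark 1 (What is simpler).** Step 1 of our proof has the content of the original Lemmas 1–3. At a random iteration, their weighted summations become a single scalar inequality $x\le c(x+\text{const})$. Step 2 replaces the original Lemmas 4 and 5 and the remaining summations. It forms no tracking error, solves no recursion and needs no potential function.

**Remark 2 (Other momenta).** The proof uses only that the momentum is proportional to the expectation of a delayed message, with mean delay $\tau$. Hence (5) holds for any fixed delay distribution with finite mean. For example, momentum without the Nesterov correction has $\tau=\beta/(1-\beta)$.

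Averaging over the delay before taking a norm sharpens the bound.

**Theorem 2 (Dependence on momentum).** *In the setting of Theorem 1,*

$$
\begin{aligned}
\Gamma_T\le{}& A+2\tau\Big(\frac{\eta_0\|\mathbf g^0\|_*}{H_T}+LQ_T\Big)+2K\big(\sqrt{1-\beta^2}\,\sigma+\mu\big)\\
&+4Ka(1-\beta^2)(R_T+\zeta+\sigma+\mu).
\end{aligned}\tag{6}
$$

This implies Theorem 2 of Anonymous (2026) term by term, because $\tau\le1/(1-\beta)$, $1-\beta^2\le2(1-\beta)$ and $2+4a\le4/(1-c)$. In particular, it recovers their rate $\mathcal O(T^{-1/4})$ for $\eta_t=T^{-3/4}$ and $1-\beta=T^{-1/2}$.

## 5 CONCLUSION

The StructMuon bound is a one-step estimate at a random iteration. Momentum contributes its mean delay $\tau$, and error feedback contributes the factor $a$. The coefficient $4Ka$ is the product of the diameter $2$ of the spectral unit ball, the two memories in each message error, the norm conversion $K$, and $a$.

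## A APPENDIX

### A.1 PRELIMINARIES

Let $\mathbf e^t=\widehat{\boldsymbol\Delta}^t-\mathbf g^t$, and set $\mathbf g^t=\widehat{\boldsymbol\Delta}^t=\mathbf e^t=0$ for $t<0$. We may assume $\mu<\infty$. For $t\ge0$ and $\|\mathbf U\|_{\rm op}\le1$, Assumption 4 and Cauchy–Schwarz over blocks give

$$
\eta_t\langle\mathbf g^t,\mathbf U\rangle\le f(\mathbf X^t)-f(\mathbf X^t-\eta_t\mathbf U)+\tfrac\Lambda2\eta_t^2,
\qquad \|\mathbf g^{t+1}-\mathbf g^t\|_*\le L\eta_t.\tag{7}
$$

Draw an iteration $J\in\{0,\dots,T-1\}$ and a delay $D\ge0$, independently of each other and of the run, with

$$
\Pr(J=t)=\frac{\eta_t}{H_T},\qquad
\Pr(D=k)=w_k:=\begin{cases}1-\beta^2,&k=0,\\(1-\beta)\beta^{k+1},&k\ge1.\end{cases}
$$

Then $\Gamma_T=\mathbb E\|\mathbf g^J\|_*$, $R_T=\mathbb E\|(I-\Pi^J)\mathbf g^J\|_F$ and $\mathbb ED=\tau$. We use two facts.

**Delay does not increase an expectation.** Let $\varphi_t\ge0$ be determined by the run, with $\varphi_t=0$ for $t<0$. Since $\eta_{s+k}\le\eta_s$, every $k\ge0$ satisfies

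$$
\mathbb E\varphi_{J-k}=\sum_{0\le s<T-k}\frac{\eta_{s+k}}{H_T}\,\mathbb E\varphi_s\le\mathbb E\varphi_J.\tag{8}
$$

**Momentum is an expected delayed message.** From (2), $\mathbf M^{t+1}=\sum_{k\ge0}\beta^k\widehat{\boldsymbol\Delta}^{t-k}$. Writing $\mathbb E_D$ for the average over $D$ alone, we get

$$
(1-\beta)\widetilde{\mathbf M}^{t+1}=\sum_{k\ge0}w_k\widehat{\boldsymbol\Delta}^{t-k}=\mathbb E_D\widehat{\boldsymbol\Delta}^{t-D}.\tag{9}
$$

### A.2 PROOF OF THEOREM 1

**Step 1: the error in one message.** Write $\mathbf G_i^t=\mathbf g^t+(\nabla f_i(\mathbf X^t)-\mathbf g^t)+\boldsymbol\xi_i^t$. Then

$$
\mathbb E|\mathbf H^{t+1}|\le c\,\mathbb E|\mathbf Y^t|
\le c\big(\mathbb E|\mathbf H^t|+\mathbb E\|(I-\Pi^t)\mathbf g^t\|_F+\zeta+\sigma\big).
$$

The first inequality follows from (1), Assumption 1 and conditional Jensen. The second uses the triangle inequality, nonexpansiveness of $I-\Pi^t$, and Assumptions 2 and 3. Each $\mathbf g^t$ is bounded by (7), so these expectations are finite by induction.

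Let $x=\mathbb E|\mathbf H^{J+1}|$. The event $J=0$ contributes $\mu$ to $\mathbb E|\mathbf H^J|$. The event $J\ge1$ contributes at most $x$, by (8) with $k=1$ and $\varphi_t=|\mathbf H^{t+1}|$ for $t\ge0$. Averaging the last display over $t=J$ therefore gives

$$
x\le c(x+\mu+R_T+\zeta+\sigma),\qquad\text{that is,}\qquad x\le a(\mu+R_T+\zeta+\sigma).\tag{10}
$$

By (1), $\mathbf e^t=\bar{\boldsymbol\xi}^t+\bar{\mathbf H}^t-\bar{\mathbf H}^{t+1}$ for $t\ge0$. So (3) yields

$$
\mathbb E\|\mathbf e^J\|_*\le K(\sigma+\mu+2x).\tag{11}
$$

**Step 2: comparison with the best direction.** Let $\mathbf U^t=\operatorname{polar}(\mathbf g^t)-\mathbf Q^{t+1}$, so that $\|\mathbf U^t\|_{\rm op}\le2$. Optimality of $\mathbf Q^{t+1}$ gives $\langle\widetilde{\mathbf M}^{t+1},\mathbf U^t\rangle\le0$. By (9), this implies $\mathbb E\langle\widehat{\boldsymbol\Delta}^{J-D},\mathbf U^J\rangle\le0$. Also, (7) with $\mathbf U=\mathbf Q^{t+1}$ telescopes to $\mathbb E\langle\mathbf g^J,\mathbf Q^{J+1}\rangle\le A$. Hence

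$$
\begin{aligned}
\Gamma_T&=\mathbb E\langle\mathbf g^J,\mathbf Q^{J+1}\rangle+\mathbb E\langle\mathbf g^J,\mathbf U^J\rangle\\
&\le A+\mathbb E\langle\mathbf g^J-\mathbf g^{J-D}-\mathbf e^{J-D},\mathbf U^J\rangle\\
&\le A+2\tau\,\mathbb E\|\mathbf g^J-\mathbf g^{J-1}\|_*+2\,\mathbb E\|\mathbf e^J\|_*.
\end{aligned}\tag{12}
$$

For the last line, condition on $D=k$ and write $\mathbf g^J-\mathbf g^{J-k}$ as a sum of $k$ consecutive increments. Then apply (8) to the norm of each increment and to $\|\mathbf e^{J-k}\|_*$.

Finally, (7) with $t=0$ and $\mathbf U=\operatorname{polar}(\mathbf g^0)$ gives $\eta_0\|\mathbf g^0\|_*\le H_TA$. Using the second part of (7) and $\eta_t\eta_{t-1}\le\eta_{t-1}^2$,

$$
\mathbb E\|\mathbf g^J-\mathbf g^{J-1}\|_*\le\frac{\eta_0\|\mathbf g^0\|_*}{H_T}+LQ_T\le A+LQ_T.\tag{13}
$$

Inserting (10), (11) and (13) into (12) gives (5), and hence (4). ∎

The remaining subsections treat extensions and are not needed for Theorem 1.

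### A.3 HORIZON-DEPENDENT MOMENTUM

*Proof of Theorem 2.* In the middle line of (12), $\mathbf U^J$ does not depend on $D$. The last term of (12) may therefore be replaced by $2\,\mathbb E\|\mathbb E_D\mathbf e^{J-D}\|_*$. Summation by parts gives

$$
\mathbb E_D\mathbf e^{t-D}=\sum_{k=0}^tw_k\bar{\boldsymbol\xi}^{t-k}+w_t\bar{\mathbf H}^0-w_0\bar{\mathbf H}^{t+1}+\sum_{k=1}^t(w_{k-1}-w_k)\bar{\mathbf H}^{t+1-k}.
$$

The weights $w_k$ are nonincreasing and sum to one. We bound the expected Frobenius norm of each term at $t=J$.

- The first term is a sum of martingale differences. Its second moment is at most $\sigma^2\sum_kw_k^2\le w_0\sigma^2$, so it contributes at most $\sqrt{w_0}\,\sigma$.
- The second contributes at most $\mu$, because $\mathbb Ew_J\le\eta_0/H_T$.
- The third contributes at most $w_0x$.
- By (8), the fourth contributes at most $\sum_{k\ge1}(w_{k-1}-w_k)x=w_0x$.

By (3), $\mathbb E\|\mathbb E_D\mathbf e^{J-D}\|_*\le K(\sqrt{w_0}\,\sigma+\mu+2w_0x)$. Now use (10), the first inequality of (13), and $w_0=1-\beta^2$. ∎

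### A.4 APPROXIMATE ORTHOGONALIZATION

Suppose the update uses a direction $\mathbf Q^{t+1}$ with $\|\mathbf Q^{t+1}\|_{\rm op}\le\gamma$, for a constant $\gamma\ge1$. Let

$$
\varepsilon_t=(1-\beta)\sum_b\big[\|\widetilde{\mathbf M}^{(b),t+1}\|_*-\langle\widetilde{\mathbf M}^{(b),t+1},\mathbf Q^{(b),t+1}\rangle\big]_+ .
$$

Step 1 is unchanged. In Step 2 we now have $(1-\beta)\langle\widetilde{\mathbf M}^{t+1},\mathbf U^t\rangle\le\varepsilon_t$ and $\|\mathbf U^t\|_{\rm op}\le1+\gamma$. The bounds (7) hold for $\|\mathbf U\|_{\rm op}\le\gamma$ with $\gamma^2\Lambda$ and $\gamma L$ in place of $\Lambda$ and $L$. Writing $A_\gamma$ for the corresponding value of $A$, we obtain

$$
\Gamma_T\le A_\gamma+\mathbb E\varepsilon_J+(1+\gamma)\big[\tau(A_\gamma+\gamma LQ_T)+K(1+2a)(\sigma+\mu)+2Ka(R_T+\zeta)\big].
$$

This implies Corollary 4 of Anonymous (2026), with the same coefficient of $R_T+\zeta$.

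### A.5 FIXED MICROSTEP ACCUMULATION

Suppose each update averages $S$ rounds of (1), with $\mathbf X^t$ and $\Pi^t$ fixed and Assumptions 1 and 2 holding in every round. Step 2 is unchanged.

Choose a round uniformly within update $J$. The probabilities of the $ST$ rounds are nonincreasing in time, so Step 1 applies to the chosen round, with $\mu/S$ in place of $\mu$. By convexity, $\mathbb E\|\mathbf e^J\|_*$ is at most the expected nuclear norm of that round's error. Thus (5) holds with $\mu/S$ in place of $\mu$.

### A.6 NONZERO INITIAL MOMENTUM

StructMuon sets $\mathbf M^0=0$, but (4) also holds for arbitrary $\mathbf M^0$. Put $\boldsymbol\theta=(1-\beta)\mathbf M^1-\mathbf g^0$, so that $\|\boldsymbol\theta\|_*\le\sqrt{B\Theta_1}$. The right side of (9) gains the term

$$
(1-\beta)\beta^{t+2}\mathbf M^0=\beta^{t+1}(\boldsymbol\theta+\beta\mathbf g^0)-(1-\beta)\beta^{t+1}\mathbf e^0 .
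$$

The last summand lowers the coefficient of $\mathbf e^0$ from $w_t$ to a value in $[0,w_t]$. The message errors therefore still contribute at most $2\,\mathbb E\|\mathbf e^J\|_*$ to (12). The first summand adds at most

$$
\frac{2\beta}{1-\beta}\Big(\frac{\sqrt B\,\eta_0\,\mathbb E\sqrt{\Theta_1}}{H_T}+A\Big),
$$

which changes only the constant $C$ in (4).
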